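# Comparing Partitions: A Short Proof That No Shortest Path Length Metric Is Submodular

Claude

*Autonomous unpublished manuscript*

***Abstract*—Correa-Morris's impossibility theorem says that a metric on the partitions of a set with at least four elements, if submodular in each argument, can neither increase strictly along chains nor be a Shortest Path Length metric. We give a self-contained proof in two short steps. One line of inequalities shows that opposite sides of the quadrilateral formed by two partitions, their meet and their join have equal length. Applying this at an atom nearest to the finest partition gives the whole theorem. The original argument treats Shortest Path Length metrics through a monotonicity property that can fail for general edge lengths. Our proof avoids that step and covers all positive edge lengths.**

***Index Terms*—Lattice of Partitions; Shortest Path Length Metrics; Submodularity; Consensus Clustering**

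## I. Introduction

Different clustering algorithms usually return different partitions of the same data. A standard way of reconciling them is to look for a partition whose total distance to the given ones is least [1]. Many of the distances used for this purpose, including the Mirkin metric and Variation of Information, measure the cheapest way of turning one partition into another by merging and splitting clusters [2], [3], [4]. They are known as Shortest Path Length metrics. If such a metric were submodular in each argument, the total distance would be submodular too, which could help in minimizing it.

On a modular lattice the two requirements are compatible, since the graph distance of the Hasse diagram is submodular [5]. For partitions, Correa-Morris [6] gave a negative answer, and his is the only earlier proof that we know. It has three stages. First, three distance identities are derived by adding and subtracting inequalities. Next, following Hashimoto [7], these identities are combined on a five-element nonmodular sublattice to show that a submodular metric cannot increase strictly along chains. Finally, Shortest Path Length metrics are excluded by [6, Proposition 1], which states without proof that they all increase in this way. For arbitrary edge lengths that statement is false (Example 1 below).

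In this paper we prove the theorem from a single identity and a choice of nearest atom. Two ingredients are borrowed. The four inequalities in Lemma 1 are those from which [6] starts, and special cases of the lemma appear near the end of the computation there. Comparing opposite sides in a five-element sublattice is the classical idea behind the modularity of metric lattices [8, Ch. X]. Our contribution is to obtain the identity directly, which makes the three intermediate identities and their recombination unnecessary, and to apply it at a nearest atom, which removes the need for any monotonicity result about shortest paths. No external result is used in the proof.

## II. The Lattice of Partitions

Let $X$ be a set with $n$ elements and let $\mathbb{P}_X$ be the set of its partitions. We write $P\preceq Q$ if each cluster of $P$ lies inside a cluster of $Q$, and $P\prec Q$ if also $P\ne Q$. The clusters of the meet $P\wedge Q$ are the nonempty intersections of a cluster of $P$ with a cluster of $Q$. The join $P\vee Q$ is obtained by repeatedly uniting overlapping clusters of $P$ and $Q$. The partition into singletons is $m_X$.

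We name a partition by listing its clusters that are not singletons. Thus $[ab|cd]$ consists of $\{a,b\}$, $\{c,d\}$ and singletons. The partitions of the form $[ab]$ are the *atoms*.

A metric $D$ on $\mathbb{P}_X$ is called *submodular* if, for all partitions $R,P,Q$,

$$D(R,P\wedge Q)+D(R,P\vee Q)\le D(R,P)+D(R,Q). \tag{1}$$

Since $D$ is symmetric, it makes no difference whether this is required of one argument or of both. The case $R=P$ reads

$$D(P,P\wedge Q)+D(P,P\vee Q)\le D(P,Q), \tag{2}$$

and this is the only case that the proof uses.

## III. Shortest Path Length Metrics

The *Hasse diagram* $H(X)$ is the graph on $\mathbb{P}_X$ in which two partitions are adjacent when one arises from the other by merging two clusters. In particular, the neighbors of $m_X$ are exactly the atoms. Give each edge any positive length, and let $D(P,Q)$ be the least total length of a path from $P$ to $Q$. A metric of this form is a *Shortest Path Length metric*.

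Strict increase along chains is expressed by two conditions, labeled as in [6]:

**P1(a)** $\;D(P,P')<D(P,P'')$ whenever $P\preceq P'\prec P''$.

**P1(b)** $\;D(P'',P')<D(P'',P)$ whenever $P\prec P'\preceq P''$.

## IV. The Impossibility Theorem

*Lemma 1:* If $D$ is a submodular metric on $\mathbb{P}_X$, then for all partitions $P$ and $Q$,

$$D(P,P\wedge Q)=D(Q,P\vee Q).$$

*Proof.* Put $M=P\wedge Q$ and $J=P\vee Q$. Using (2) and the triangle inequality alternately,

$$D(P,M)\le D(P,Q)-D(P,J)\le D(Q,J)\le D(P,Q)-D(Q,M)\le D(P,M). \tag{3}$$

The two ends agree, so equality holds throughout. □

*Theorem 1:* Let $n\ge4$ and let $D$ be a submodular metric on $\mathbb{P}_X$. Then $D$ satisfies neither P1(a) nor P1(b), and $D$ is not a Shortest Path Length metric.

*Proof.* Among the atoms, choose $B=[ab]$ with $D(m_X,B)$ least. Take two further elements $c,d\in X$ and put

$$A=[ac|bd],\qquad C=[ab|cd],\qquad T=[abcd].$$

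Then $A\wedge B=A\wedge C=m_X$ and $A\vee B=A\vee C=T$, so Lemma 1 gives

$$D(m_X,B)=D(A,T)=D(m_X,C), \tag{4}$$

$$D(T,B)=D(A,m_X)=D(T,C). \tag{5}$$

Since $m_X\prec B\prec C\prec T$, equation (4) violates P1(a) and equation (5) violates P1(b).

If $D$ were a Shortest Path Length metric, a shortest path from $m_X$ to $C$ would first visit some atom $B'$. It would not end there, because $C$ is not an atom. Hence $D(m_X,C)>D(m_X,B')\ge D(m_X,B)$, contradicting (4). □

This proves the impossibility theorem in full, that is, Corollaries 1 and 2 of [6]. In that paper they are deduced from a seven-part structural statement [6, Theorem 2]. We did not need it, but it too can be read off from (3).

*Corollary 1:* Let $D$ be a submodular metric on $\mathbb{P}_X$. For all partitions $P$ and $Q$:

(i) $D(P,Q)=D(P,P\wedge Q)+D(P,P\vee Q)$.

(ii) $D(P,Q)=D(P,P\wedge Q)+D(Q,P\wedge Q)$.

(iii) $D(P,Q)=D(P,P\vee Q)+D(Q,P\vee Q)$.

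Moreover, let $A,B,C,E,F$ be distinct partitions with $B\prec C$, $A\wedge B=A\wedge C=E$ and $A\vee B=A\vee C=F$. Put $I=\{P: B\preceq P\preceq C\}$. Then:

(iv) On $I$, the functions $D(A,\cdot)$, $D(E,\cdot)$ and $D(F,\cdot)$ equal positive constants $\alpha$, $\beta$ and $\gamma$, respectively.

(v) $\alpha=\beta+\gamma$.

(vi) $D(P,Q)\le\alpha$ for all $P,Q\in I$.

(vii) $D(E,F)\le\alpha$.

*Proof.* Statements (i), (ii) and (iii) express equality in the first, fourth and second steps of (3), respectively.

Every $P\in I$ has $A\wedge P=E$ and $A\vee P=F$, because meet and join preserve order. By Lemma 1, $D(E,P)=D(A,F)=:\beta>0$ and $D(F,P)=D(A,E)=:\gamma>0$. By (i), $D(P,A)=\beta+\gamma$. This gives (iv) and (v).

For $P,Q\in I$, the triangle inequality through $E$ and through $F$ gives $D(P,Q)\le2\min\{\beta,\gamma\}\le\alpha$. Through $B$ it gives $D(E,F)\le\beta+\gamma=\alpha$. □

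## V. The Scope of the Theorem

The following examples are not part of the proof. The first shows that the last assertion of Theorem 1 cannot be obtained by claiming P1(a) or P1(b) for every Shortest Path Length metric.

*Example 1:* Let $n\ge4$. Give length 3 to the edge between $[ab]$ and $[abc]$, and length 1 to all other edges. Each edge changes the number of clusters by one, so any other path between these two partitions has at least three edges. Thus $D([ab],[abc])=3$. However, the paths $[ab],[abd],[abcd]$ and $[abc],[ac],m_X$ both have length 2. So P1(a) fails on the chain $[ab]\prec[abc]\prec[abcd]$, and P1(b) fails on the chain $m_X\prec[ab]\prec[abc]$.

The second shows that the hypothesis $n\ge4$ is necessary. It is implicit in [6], whose proof uses that $\mathbb{P}_X$ is not modular.

*Example 2:* Let $n\le3$ and give every edge length 1. The distance between comparable partitions is the difference of their numbers of clusters, so P1(a) and P1(b) hold. Inequality (1) is an equality when $P$ and $Q$ are comparable. Otherwise $X=\{a,b,c\}$, and $P,Q$ are distinct atoms with meet $m_X$ and join $[abc]$. In that case, for every $R$,

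$$D(R,m_X)+D(R,[abc])=2=D(P,Q)\le D(R,P)+D(R,Q).$$

Hence this Shortest Path Length metric is submodular.

## VI. Conclusions

The obstruction to submodularity is one equality: a submodular metric must place $[ab]$ and $[ab|cd]$ at the same distance from the partition into singletons. When $[ab]$ is a nearest atom, no positive edge lengths can achieve this. The proof uses the condition $D(P,P)=0$ in passing from (1) to (2). It therefore does not restrict dissimilarities with nonzero self-distance, which are the subject of a separate construction in [6, Section V].
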